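\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{A Short Proof of the Shannon Lower Bound\\ for Finite Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite abstraction over-approximates the trajectories of a dynamical
system by those of a finite-state model, and its size limits its accuracy.
Delimpaltadakis and Gleizer quantified this limit for autonomous
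deterministic systems on a compact subset of $\real^n$, when the random
finite-horizon trajectory has a density with respect to the
$n$-dimensional Hausdorff measure. Their lower bound on the average
distortion involves the Shannon and R\'enyi entropies of the trajectory
and a ball-growth constant of the trajectory set. Its proof combines the
convex analysis of Chebyshev centers, a rate-distortion theorem for
general measure spaces, and a covering lemma. We give a short,
self-contained proof of the full theorem. It expands a square around the
centroid of each cell and applies Gibbs' inequality twice. Under the same
hypotheses, the argument yields a bound that is at least as strong,
involves only the Shannon entropy, and can be inverted in closed form.
\end{abstract}

\section{Introduction}
To verify a system with a continuous state space, one often divides that
space into finitely many cells and records which cells can follow one
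another. The resulting finite model, called an \emph{abstraction},
accounts for every trajectory of the system
\cite{tabuada}. It also admits spurious trajectories, and keeping these
close to the true ones requires many cells.

Delimpaltadakis and Gleizer \cite{dg} turned this observation into a
theorem. They regard an abstraction as a lossy code for a random
trajectory, whose decoder returns a set of trajectories and is charged for
the farthest member of that set. Their main result, the \emph{Shannon
lower bound for abstractions} \cite[Thm.~V.2]{dg}, bounds the average
charge from below in terms of the number of cells.

\subsection*{Contributions}
We give a simpler proof of that result, with no additional hypothesis and
no loss in the constants. As in \cite{dg}, the system is autonomous and
deterministic, its state space is a compact subset of $\real^n$, the
horizon is finite, and the trajectory has a density with respect to the
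$n$-dimensional Hausdorff measure.

Two observations shorten the proof. First, each cell of trajectories
should be measured from its \emph{centroid}. Expanding a square then shows
that the average distortion is at least a variance plus a mean squared
radius, divided by the horizon. Second, the R\'enyi entropies in the
statement are a detour. The variance and the radius are both controlled by
the \emph{Shannon} entropy, through the same one-line inequality, and the
resulting bound implies the original one (Thm.~\ref{thm:main}). The only
outside tools are Jensen's inequality and Tonelli's theorem.

\subsection*{Related work}
The framework, the theorem, and the idea of splitting the distortion into
a quantization error and a squared radius are due to \cite{dg}. The proof
given there, which is the only earlier one we know of, has three parts.
The splitting \cite[Prop.~V.1]{dg} is made at the Chebyshev center of the
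decoded set. It requires the subdifferential of a supremum of quadratics,
in order to write that center as a convex combination of farthest points.
The quantization error is bounded by citing a rate-distortion theorem of
Riegler, Koliander and B\"olcskei \cite[Thm.~3.1]{rkb}; see also
\cite{rkb18}. The radius is bounded by a separate covering lemma
\cite[Lemma~VIII.1]{dg}, which uses H\"older's inequality, a minimization
over cell probabilities, and a limit of R\'enyi entropies. We invoke none
of these three results.

Our tools are classical. The centroid identity underlies Lloyd's
optimality condition for quantizers \cite{lloyd}. Bounding entropy by cell
volumes and then applying Jensen's inequality is familiar from the work of
Gish and Pierce \cite{gish}. Koch and Vazquez-Vilar present that argument
in \cite[Sec.~III]{koch}, and refine it in \cite[Sec.~IV]{koch} by
applying Gibbs' inequality cell by cell. Our estimate of the variance is
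Shannon's maximum-entropy argument \cite{shannon}. Its form under a
ball-growth condition is due to \cite{rkb,rkb18}, and we derive in full
the finite-codebook case that is needed here. Our contribution is to show
that, once the center is changed, these elementary steps prove the whole
theorem.

\section{Preliminaries}

\subsection{Dynamical systems and finite abstractions}
Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and
``measurable'' means Borel. Let $S$ be the system $x^+=f(x)$, where
$f:\Xc\to\Xc$ and $\Xc\subset\real^n$ is compact. Fix a horizon $l\ge1$.
The \emph{behavior} of $S$, denoted $\Bc_l^S$ in \cite{dg}, is the bounded
set
\[
  \Bc\coloneqq\{(x_0,\dots,x_{l-1})\in\Xc^l:\ x_{t+1}=f(x_t),\
  0\le t<l-1\}.
\]

\begin{definition}[Abstraction]\label{def:abstraction}
An abstraction $A$ of $S$ consists of a finite measurable partition
$\Yc=\{Y_i\}$ of $\Xc$ and a relation $\to$ on $\Yc$, such that $Y\to Y'$
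whenever $f(Y)\cap Y'\neq\emptyset$.
\end{definition}

\subsection{Hausdorff measure and generalized entropy}
Suppose that $\Bc$ is measurable, and let $\nu$ be the restriction to
$\Bc$ of the Hausdorff measure $\Hc^n$. Let $c$, denoted $c_{\Bc_l^S}$ in
\cite{dg}, be the least constant for which all open balls satisfy
\begin{equation}\label{eq:c}
  \nu(B(a,\delta))\le c\,\delta^n,\qquad a\in\real^{nl},\ \delta>0.
\end{equation}
If $c=\infty$, the distortion bounds below are read as zero and hold
trivially, so we take $c<\infty$ from now on. Then $\nu$ is finite. By
decreasing the radius to a limit, \eqref{eq:c} extends to closed balls and
shows that $\nu$ has no atoms.

Let $\xi\in\Bc$ be the trajectory issued from a random initial state
$\xi_0$. If $\xi$ has a density $p$ with respect to $\nu$, its generalized
Shannon and R\'enyi entropies are
\[
  h(\xi)\coloneqq-\expect[\log p(\xi)],\qquad
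  h_s(\xi)\coloneqq\frac{\log\expect[p(\xi)^{s-1}]}{1-s},
\]
for $1<s<\infty$, and $h_\infty(\xi)\coloneqq-\log\esssup p$. Since $\nu$
is finite and $-t\log t\le1/e$, the entropy $h(\xi)$ is well defined in
$[-\infty,\infty)$. We set $e^{-\infty}=0$, and $s/(s-1)=1$ for
$s=\infty$.

\section{Information-theoretic framework}
We recall the coding model of \cite[Sec.~IV]{dg}. The encoder $s_A$ sends
a trajectory $x\in\Bc$ to the cell of $\Yc$ containing $x_0$. The decoder
$g_A$ sends a cell $Y$ to the set
\[
  g_A(Y)\coloneqq
  \bigcup_{Y=\omega_0\to\omega_1\to\dots\to\omega_{l-1}}
  \omega_0\times\dots\times\omega_{l-1}.
\]
By Definition~\ref{def:abstraction}, the cells visited by a trajectory of
$S$ form a path in $A$. Therefore
\begin{equation}\label{eq:inclusion}
  x\in g_A(s_A(x))\qquad\text{for every }x\in\Bc.
\end{equation}
The \emph{distortion} between $\xi$ and the decoded set
$\Omega_A\coloneqq g_A(s_A(\xi))$ is
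\[
  d(\xi,\Omega_A)\coloneqq\frac1l\sup_{y\in\Omega_A}\|\xi-y\|^2 .
\]
The tradeoff between size and accuracy is described by
\begin{align*}
  D_{abs}(R)&\coloneqq
  \inf\{\expect[d(\xi,\Omega_A)]:\ \log|\Yc|\le R\},\\
  R_{abs}(D)&\coloneqq
  \inf\{\log|\Yc|:\ \expect[d(\xi,\Omega_A)]\le D\},
\end{align*}
where both infima run over the abstractions of $S$.

\section{The fundamental limit for abstractions}

\subsection{The lower bound}
It is convenient to state the bound in terms of
\begin{equation}\label{eq:rho}
  \rho\coloneqq\Big(\frac{e^{h(\xi)-R}}{c}\Big)^{1/n},\qquad
  \kappa_n\coloneqq\frac{n}{2e\,\Gamma(1+n/2)^{2/n}} .
\end{equation}
Thus, if the effective volume $e^{h(\xi)}$ is shared equally among $e^R$
cells, \eqref{eq:c} forces a ball containing one share to have radius at
least $\rho$.

\begin{theorem}[Shannon lower bound for abstractions]\label{thm:main}
Let $\Xc\subset\real^n$ be compact, let $\Bc$ be measurable, and let $\xi$
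have a density with respect to $\nu$. Then, for every $R\ge0$,
\begin{equation}\label{eq:new}
  D_{abs}(R)\ge\frac{1+\kappa_n}{l}\,\rho^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:old}
\begin{aligned}
  D_{abs}(R)\ge{}&\frac{n}{2l}
  \Big(\frac{e^{-R+h(\xi)-n/2}}{c\,\Gamma(1+n/2)}\Big)^{2/n}\\
  &+\frac1l\,c^{-2/n}\sup_{s\in(1,\infty]}
  e^{\frac2n\left(-\frac{s}{s-1}R+h_s(\xi)\right)} .
\end{aligned}
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:proofs}. Inequality \eqref{eq:old} is
exactly the conclusion of \cite[Thm.~V.2]{dg}. That theorem assumes that
$\Bc$ is a finite union of bounded $n$-dimensional $C^1$-manifolds. Such a
set is $\sigma$-compact, hence measurable, so Thm.~\ref{thm:main} contains
it.

\begin{corollary}[Minimum abstraction size]\label{cor:rate}
With the hypotheses of Thm.~\ref{thm:main}, every $D>0$ satisfies
\[
  R_{abs}(D)\ge h(\xi)-\log c+\frac n2\log\frac{1+\kappa_n}{lD}.
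\]
\end{corollary}
\begin{proof}
For an abstraction with average distortion at most $D$, apply
\eqref{eq:new} with $R=\log|\Yc|$ and take logarithms.
\end{proof}
Since $h_\infty(\xi)\le h(\xi)$, this implies \cite[Cor.~V.3]{dg}.

\subsection{Interpretation and scope of Theorem~\ref{thm:main}}

\begin{remark}[The choice of center]
The Chebyshev center used in \cite{dg} gives a splitting that holds for
each individual trajectory. The theorem needs it only on average. At the
centroid, the cross term has mean zero by definition, so no optimality
condition has to be analyzed.
\end{remark}

\begin{remark}[Trajectory covers]
The proof uses only that the encoder is measurable, takes at most $e^R$
values, and satisfies \eqref{eq:inclusion}. It therefore also covers the
simulation-based abstractions and finite trajectory covers of
\cite[Remark~5]{dg}.
\end{remark}

\begin{remark}[When the two bounds differ]
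Let $R>0$ and let $h(\xi)$ be finite. If $p(\xi)$ is almost surely
constant, the choice $s=\infty$ shows that \eqref{eq:new} and
\eqref{eq:old} coincide. Otherwise, \eqref{eq:new} is strictly stronger.
Indeed, $h_s(\xi)$ is nonincreasing in $s$ and at most $h(\xi)$. Hence
$h_s(\xi)-\frac{s}{s-1}R$ is at most $h(\xi)-2R$ for $s\le2$, and at most
$h_2(\xi)-R$ for $s\ge2$. Both values are below $h(\xi)-R$, the latter by
the strict form of Jensen's inequality.
\end{remark}

\section{An Example}
The second term of \eqref{eq:old} can vanish while its counterpart in
\eqref{eq:new} does not. Take $x^+=x$ on $[0,1]$, and give $\xi_0$ the
density $2x^{-1}(1-\log x)^{-3}$ on $(0,1]$. The behavior is a segment of
length $\sqrt l$, so $c=2$. The variable $U=1-\log\xi_0$ has density
$2u^{-3}$ on $[1,\infty)$, whence $\expect[U]=2$ and
$\expect[\log U]=1/2$. It follows that
\[
  h(\xi)=\expect[1-U+3\log U]+\log\frac{\sqrt l}{2}
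  =\frac12\log\frac{el}{4}.
\]
On the other hand, $p^s$ is not integrable for any $s>1$, so
$h_s(\xi)=-\infty$ for all $s\in(1,\infty]$. As $\kappa_1=2/(\pi e)$, the
right-hand sides of \eqref{eq:old} and \eqref{eq:new} are, respectively,
\[
  \frac{1}{8\pi}\,e^{-2R}\qquad\text{and}\qquad
  \Big(\frac1{8\pi}+\frac e{16}\Big)e^{-2R}.
\]
The second is about $5.27$ times the first. For comparison, when $e^R$ is
an integer, the uniform grid with $e^R$ cells and only self-loops has
distortion at most $e^{-2R}$.

\section{Conclusion and Future Research}
The lower bound of \cite{dg} follows from the centroid identity and two
uses of Gibbs' inequality, and under its original hypotheses it can be
stated with the Shannon entropy alone. We do not claim that the constant
$1+\kappa_n$ is optimal. The radius is estimated by comparison with a
uniform law and the variance by comparison with a Gaussian one, so a joint
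estimate is a natural route to the best constant.

\section{Technical Results and Proofs}\label{sec:proofs}
We first record a standard inequality, together with its proof.

\begin{lemma}[Gibbs' inequality]\label{lem:gibbs}
If $h(\xi)$ is finite, $q:\Bc\to[0,\infty)$ is measurable, and
$\log q(\xi)$ is integrable, then
\[
  h(\xi)+\expect[\log q(\xi)]\le\log\int q\,\diff\nu .
\]
\end{lemma}
\begin{proof}
The left-hand side equals $\expect[\log(q(\xi)/p(\xi))]$. By Jensen's
inequality, this is at most
$\log\expect[q(\xi)/p(\xi)]=\log\int_{\{p>0\}}q\,\diff\nu$.
\end{proof}

\begin{proof}[\textbf{Proof of Thm.~\ref{thm:main}}]
For \eqref{eq:new} we may assume that $h(\xi)$ is finite, as otherwise
$\rho=0$. Fix an abstraction with $|\Yc|\le e^R$. Consider those cells
$C_i\coloneqq\{x\in\Bc:s_A(x)=Y_i\}$ that have positive probability; the
functions $q$ below are set to zero on the others. Let $I$ be the index of
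the cell containing $\xi$, and put
\begin{gather*}
  m_i\coloneqq\expect[\xi\mid I=i],\qquad
  r_i\coloneqq\sup_{y\in C_i}\|y-m_i\|,\\
  \sigma^2\coloneqq\expect[\|\xi-m_I\|^2].
\end{gather*}
The numbers $r_i$ and $\sigma^2$ are finite because $\Bc$ is bounded, and
positive because $\xi$ has no atoms.

\emph{Step 1: splitting at the centroid.}
By \eqref{eq:inclusion}, every $y\in C_i$ belongs to $g_A(Y_i)$. Hence
\begin{align*}
  l\,\expect[d(\xi,\Omega_A)\mid I=i]
  &\ge\expect[\|\xi-y\|^2\mid I=i]\\
  &=\expect[\|\xi-m_i\|^2\mid I=i]+\|y-m_i\|^2 .
\end{align*}
Taking the supremum over $y\in C_i$ and averaging over $i$, we get
\begin{equation}\label{eq:split}
  l\,\expect[d(\xi,\Omega_A)]\ge\sigma^2+\expect[r_I^2].
\end{equation}

\emph{Step 2: the radius.}
Let $q=r_i^{-n}$ on $C_i$. By \eqref{eq:c}, $\nu(C_i)\le c\,r_i^n$, so
$\int q\,\diff\nu\le ce^R$. Since $h(\xi)=\log(ce^R\rho^n)$,
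Lemma~\ref{lem:gibbs} and then Jensen's inequality give
\[
  \log\rho\le\expect[\log r_I]\le\tfrac12\log\expect[r_I^2].
\]
Thus $\expect[r_I^2]\ge\rho^2$.

\emph{Step 3: the variance.}
Let $q(x)=e^{-\lambda\|x-m_i\|^2}$ on $C_i$, with
$\lambda=n/(2\sigma^2)$, so that $\expect[\log q(\xi)]=-n/2$. Writing
$e^{-u}=\int_u^\infty e^{-t}\diff t$ and using Tonelli's theorem and
\eqref{eq:c}, we obtain
\begin{align*}
  \int_{C_i}q\,\diff\nu
  &\le\int_0^\infty e^{-t}\,
  \nu\big(B(m_i,\sqrt{t/\lambda})\big)\,\diff t\\
  &\le c\,\Gamma(1+n/2)\,\lambda^{-n/2}.
\end{align*}
There are at most $e^R$ cells, so Lemma~\ref{lem:gibbs} gives
$\rho^ne^{-n/2}\le\Gamma(1+n/2)\lambda^{-n/2}$. This says that
$\sigma^2\ge\kappa_n\rho^2$. Inserting Steps 2 and 3 into
\eqref{eq:split} proves \eqref{eq:new}.

Finally, we deduce \eqref{eq:old}. Its first term equals
$\kappa_n\rho^2/l$. Moreover, $h_s(\xi)\le h(\xi)$, by Jensen's inequality
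for $s<\infty$ and directly for $s=\infty$; this also holds when
$h(\xi)=-\infty$. Since $\frac{s}{s-1}R\ge R$, the second term of
\eqref{eq:old} is at most $\rho^2/l$. Hence \eqref{eq:new} implies
\eqref{eq:old}.
\end{proof}

\end{document}
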